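# Tight Bounds for Multilinear Sketching of Tensor Networks via Partial Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the value of a tensor network with $t$ edges from a separate linear sketch of each tensor. The classical estimator of Dobra et al. [2] and its successors are unbiased and multilinear in the sketches. Heddes et al. [4] recently reduced the sketch dimension to $O(t/\varepsilon^2)$ for acyclic networks, but for networks with cycles their bound is $O(3^t/\varepsilon^2)$. We settle whether estimators of this type can have polynomial size on every network. They cannot: for constant accuracy the optimal size is $2^{\Theta(\sqrt t)}$. More precisely, for a network of degeneracy $\kappa$ we give an unbiased multilinear estimator of size $(4t/\kappa^2)^{O(\kappa)}/\varepsilon^2$. We prove that every graph of degeneracy $\kappa$ requires size $2^{\Omega(\kappa)}$, and that for complex tensors complete bipartite graphs require size $(4t/\kappa^2)^{\Omega(\kappa)}$. These lower bounds concern mean squared error, and they extend to all decoders that are smooth near the origin.

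## 1 Introduction

Join sizes in databases, partition functions of graphical models and amplitudes of quantum circuits are all values of tensor networks. Let $G=([q],E)$ be a simple graph with $t\ge1$ edges and no isolated vertices. Each edge $e$ has a dimension $n_e$. Each vertex $v$ holds a real or complex tensor $\mathbf T_v$ with one index for each incident edge. The value of the network and its natural scale are
$$
Z(\mathbf T)=\sum_{x\in\prod_e[n_e]}\ \prod_{v}\mathbf T_v\big((x_e)_{e\ni v}\big),\qquad \nu(\mathbf T)=\prod_v\|\mathbf T_v\|_F .
$$
When the tensors arrive as a stream of updates, or are stored at different sites, one keeps a short linear sketch of each and estimates $Z(\mathbf T)$ to within $\varepsilon\nu(\mathbf T)$.

The basic estimator, due to Dobra et al. [2], extends the AMS sketch [1]. It draws a random sign vector $\mathbf g_e$ for every edge and outputs
$$
\prod_v\Big\langle \mathbf T_v,\bigotimes_{e\ni v}\mathbf g_e\Big\rangle .
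$$
This is unbiased and has variance at most $3^t\nu(\mathbf T)^2$, so $O(3^t/\varepsilon^2)$ repetitions suffice. Heddes et al. [4] used `Recursive TensorSketch` [5] to replace $3^t$ by $t$ when $G$ is a forest. Their estimator for general graphs keeps the factor $3^t$. They showed that an exponential factor is unavoidable for that particular estimator, which leaves open whether a better design removes it.

All these estimators are *multilinear*: the output is linear in the sketch of each tensor. We therefore ask the following.

***Problem Statement:*** *Does every tensor network have an unbiased multilinear estimator whose size and variance are polynomial in $t$? If not, how large must the sketches be?*

Our starting point is the trace estimator of Khan, Pratap and Sharma [6]. Their analysis observes that a sketch applied to one tensor factor sees only a partial trace of the input. It then conditions on one layer at a time, so that each layer multiplies the second moment by a factor close to one. We apply this argument to the product of norms $\nu(\mathbf T)$, for which cycles cause no difficulty. We also use partial traces in the opposite direction, to extract from an arbitrary sketch a certificate of large variance.

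The answer depends on the *degeneracy* $\kappa$ of $G$, the largest minimum degree of a subgraph. Since $t\ge\kappa(\kappa+1)/2$, the quantity
$$\rho:=4t/\kappa^2$$
is at least $2$.

**Our Contribution:**

- We construct an unbiased multilinear estimator with variance at most $\varepsilon^2\nu(\mathbf T)^2$ and size $2^{O(\kappa)}\rho^{\kappa+1}/\varepsilon^2$ (Theorem 4). This is at most $2^{O(\sqrt t)}/\varepsilon^2$ for every network. It is polynomial for planar networks and for networks of bounded treewidth.
- We prove that *every* graph of degeneracy $\kappa$ requires size $2^{\Omega(\kappa)}$, and that smaller unbiased estimators have variance $2^{\Omega(\kappa^2)}\nu(\mathbf T)^2$ on some input (Theorem 8). The answer to the first question is therefore negative, and the optimal size over all graphs with $t$ edges is $2^{\Theta(\sqrt t)}$.
- For complex tensors, we prove a lower bound of $\rho^{\Omega(\kappa)}$ on every complete bipartite graph. The exponent $\kappa\log\rho$ of our construction is thus optimal up to a constant factor. For real tensors the same holds when $\kappa\ge t^{\Omega(1)}$.

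The size lower bounds also cover every polynomial or smooth decoder (Corollary 11). They further exclude a multilinear Johnson–Lindenstrauss lemma for tensor networks with dimension $\mathrm{poly}(t,1/\varepsilon,\log(1/\delta))$ (Corollary 12). They do not cover decoders that are singular at the origin, such as those that divide one sketch entry by another. The resource we study is sketch size. Our decoder may take exponential time, and we have not optimized constants.

## 2 Related Work

| Estimator | Networks | Sketch dimension |
|---|---|---|
| Product AMS [2] | acyclic | $O(3^t/\varepsilon^2)$ |
| Convolved `CountSketch` [3] | acyclic | $O(3^t/\varepsilon^2)$ |
| Recursive sketch [4] | acyclic | $O(t/\varepsilon^2)$ |
| Complement `CountSketch` [4] | all | $O(3^t/\varepsilon^2)$ |
| Recursive averaging [this paper] | all | $2^{O(\kappa)}\rho^{\kappa+1}/\varepsilon^2\le 2^{O(\sqrt t)}/\varepsilon^2$ |
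| Any multilinear estimator [this paper] | every graph | at least $2^{\Omega(\kappa)}$ |
| Any multilinear estimator over $\mathbb C$ [this paper] | complete bipartite | at least $\rho^{\Omega(\kappa)}$ |

*Table 1. Sketch dimension for mean squared error $\varepsilon^2\nu(\mathbf T)^2$, where $\varepsilon\le1/2$. The first four rows are as reported in [4].*

The closest earlier work is that of Heddes et al. [4]. Their Lemma 7 shows that the estimator of [3] with dimension $m$ has variance at least $(3^t/(2m^2)-1)\nu(\mathbf T)^2$ on a path of even length $t$. That bound is specific to one construction, since their recursive sketch handles paths in polynomial size. Our lower bound allows arbitrary linear maps, arbitrary shared randomness and an arbitrary multilinear decoder.

Exponential variance also arises in trace estimation with Kronecker-structured queries [7]. Khan et al. [6] avoid it by using the sketch of Ahle et al. [5]. Ma and Solomonik [8] and Mahankali et al. [9] compose sketches on separate tensor factors to embed data given in network form.

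Several of our tools come from other areas. Averaging independent factors before multiplying them is the principle behind product-form Monte Carlo estimators [10]. The weights in Lemma 2 are those of local classical shadows [11]. Truncating the spectrum of a partial trace is standard in the learning of matrix product states; see Bakshi et al. [12]. The splitting in Appendix A is modelled on Hoeffding's decomposition of U-statistics [13].

## 3 Background

**Notation.** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We identify tensors with vectors, write $\|\cdot\|$ for their Euclidean norm, and write $(\cdot)^*$ for the conjugate transpose. The partial trace over the factors in a set $D$ is $\operatorname{tr}_D$. An *$L^2$ norm* is a root mean square over the randomness.

Contracting one vertex at a time and using $\|\mathbf A\mathbf B\|_F\le\|\mathbf A\|_F\|\mathbf B\|_F$ gives the following standard fact. The contraction of any set of vertices, with its outgoing edges left open, has norm at most the product of the norms of its tensors. In particular, $|Z(\mathbf T)|\le\nu(\mathbf T)$.

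**Definition 1 (Multilinear Estimator).** A multilinear estimator of size $s$ is a random tuple $(\mathbf L_1,\dots,\mathbf L_q,\Phi)$, drawn independently of the input. Each $\mathbf L_v$ is a linear map into $\mathbb F^s$, and the decoder $\Phi:(\mathbb F^s)^q\to\mathbb F$ is multilinear. The output is
$$\widehat Z(\mathbf T)=\Phi(\mathbf L_1\mathbf T_1,\dots,\mathbf L_q\mathbf T_q).$$
The estimator is *$\varepsilon$-accurate* if $\mathbb E|\widehat Z(\mathbf T)-Z(\mathbf T)|^2\le\varepsilon^2\nu(\mathbf T)^2$ for all $\mathbf T$. Let $s_{\mathbb F}(G)$ be the least $s$ for which a $\frac12$-accurate estimator of size $s$ exists for every choice of edge dimensions.

Complex-valued sketches of real tensors are included, at twice the size, by separating real and imaginary parts. An estimator for $G$ gives one for any subgraph: assign dimension $1$ to the deleted edges and the scalar $1$ to the deleted vertices.

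### 3.1 CountSketch on One Tensor Factor

**Definition 2 (`CountSketch` [14]).** A `CountSketch` $\mathbf S\in\mathbb R^{m\times n}$ has one nonzero entry $\sigma(i)$ in column $i$, placed in row $g(i)$. The signs $\sigma(i)$ are uniform and $4$-wise independent. The hash function $g$ is independent of them, and $\Pr[g(i)=g(j)]\le1/m$ for $i\neq j$.

We have $\mathbb E[\mathbf S^\top\mathbf S]=\mathbf I$, and for all $\mathbf w,\mathbf x\in\mathbb C^n$,
$$
\mathbb E\big|\mathbf w^\top(\mathbf S^\top\mathbf S-\mathbf I)\mathbf x\big|^2\le\frac1m\sum_{i<j}|w_ix_j+w_jx_i|^2\le\frac2m\|\mathbf w\|^2\|\mathbf x\|^2. \tag{1}
$$

**Lemma 1 (Moments of a Layer; [6, Lemmas 10 and 12]).** *Let $\mathbf M=\mathbf I\otimes\mathbf S\otimes\mathbf I$, where $\mathbf S$ is a `CountSketch` with $m$ rows. Every complex vector $\mathbf x$ satisfies*
$$\mathbb E\|\mathbf M\mathbf x\|^2=\|\mathbf x\|^2,\qquad \mathbb E\|\mathbf M\mathbf x\|^4\le(1+2/m)\|\mathbf x\|^4 .$$

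*Proof.* Let $\sum_i\lambda_i\mathbf y_i\mathbf y_i^*$ be an eigendecomposition of the partial trace of $\mathbf x\mathbf x^*$ onto the sketched factor. Then $\sum_i\lambda_i=\|\mathbf x\|^2$ and
$$\|\mathbf M\mathbf x\|^2-\|\mathbf x\|^2=\sum_i\lambda_i(\|\mathbf S\mathbf y_i\|^2-1).$$
This has mean zero. By (1) and Minkowski's inequality, its $L^2$ norm is at most $\sqrt{2/m}\,\|\mathbf x\|^2$. ∎

### 3.2 Quadratic Forms at Random Kronecker Vectors

Every $n\times n$ matrix is the sum of a multiple of the identity and a traceless matrix. An operator $\mathbf X$ on $(\mathbb C^n)^{\otimes p}$ therefore decomposes as $\sum_{F\subseteq[p]}\mathbf X_F$, where $\mathbf X_F$ is traceless on each factor in $F$ and acts as the identity on the other factors. The components are orthogonal for the inner product $\operatorname{tr}(\mathbf X^*\mathbf Y)/n^p$, whose norm we denote by $\|\cdot\|_2$. Define
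$$
\operatorname{cost}(\mathbf X)^2=\sum_F(n+1)^{|F|}\|\mathbf X_F\|_2^2,\qquad \|\mathbf W\|_{\rm prod}^2=\mathbb E|\mathbf a^*\mathbf W\mathbf a|^2,
$$
where $\mathbf a$ is a Kronecker product of $p$ independent uniform unit vectors in $\mathbb C^n$. The cost is a norm, it is multiplicative over Kronecker products, and $\operatorname{cost}(\mathbf I)=1$.

**Lemma 2 (Duality; cf. [11]).** *For every $\mathbf W$ and every Hermitian $\mathbf X$,*
$$|\operatorname{tr}(\mathbf W\mathbf X)|/n^p\le\operatorname{cost}(\mathbf X)\,\|\mathbf W\|_{\rm prod}.$$

*Proof.* On one factor,
$$\mathbb E\big[\overline{\mathbf a^*\mathbf U\mathbf a}\cdot\mathbf a^*\mathbf V\mathbf a\big]=\frac{\overline{\operatorname{tr}\mathbf U}\operatorname{tr}\mathbf V+\operatorname{tr}(\mathbf U^*\mathbf V)}{n(n+1)}.$$
Applying this to every factor gives $\|\mathbf W\|_{\rm prod}^2=\sum_F(n+1)^{-|F|}\|\mathbf W_F\|_2^2$. The claim follows by Cauchy–Schwarz. ∎

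## 4 Contraction Estimator using Recursive Averaging

Lemma 3 arranges the edges of $G$ in a tree so that each vertex of $G$ is involved in only $O(\kappa)$ tree nodes. Definition 3 builds an estimator that averages fifteen alternatives at every node, and Theorem 4 states its guarantees. Lemmas 5 and 6 control its two stages of sketching. Lemma 7 counts the random bits.

We say that a node *touches* a vertex $v$ if some leaf below it, or the node itself if it is a leaf, contains an edge incident to $v$.

**Lemma 3 (Edge Tree).** *There are integers $1\le m_e\le4t$ and a rooted tree $\mathcal T$ whose leaves partition $E$, of depth $O(\log 2\kappa)$ and with at most four children per node, such that:*

1. *$\sum_e1/m_e\le1$ over the edges in each leaf;*
2. *each vertex is touched by at most $24\kappa$ nodes;*
3. *$\prod_{e\subseteq U}m_e\le\beta^{|U|}$ for every $U\subseteq[q]$, where $\beta=(6\rho)^\kappa$.*

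*Proof.* Number the vertices by nonincreasing degree, so that $\deg(v)\le2t/v$. For $e=\{u,v\}$ with $u<v$, put
$$m_e=\lceil t/\kappa^2\rceil\,\lceil\kappa/u\rceil\le\rho\kappa\le 4t .$$
A set $U$ spans at most $\kappa|U|$ edges, so the first factors contribute at most $\rho^{\kappa|U|}$ to the product in item 3. For a fixed larger endpoint $v$, the second factors contribute at most
$$\prod_{u\le\kappa}\lceil\kappa/u\rceil\le(2\kappa)^\kappa/\kappa!\le6^\kappa.$$
This proves item 3.

Call $1/m_e$ the *weight* of $e$, and call the total weight incident to a vertex its *load*. The load of $v$ is at most $(2t/v)(\kappa^2/t)(v/\kappa)=2\kappa$, and the loads sum to at most $2\kappa^2$.

Items of weight at most $a$ and total weight at most $A$ can be divided into at most $2A/a+1$ parts of weight at most $a$. To see this, merge parts until at most one has weight $a/2$ or less. We may therefore divide the vertices into at most $2\kappa+1$ groups of load at most $2\kappa$. Add empty groups until their number $g$ is a power of two, with $g\le4\kappa$.

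Place each edge $\{u,v\}$, $u<v$, in a $g\times g$ grid, in the row of the group of $u$ and the column of the group of $v$. Take the quadtree of this grid. Divide the edges of a cell of weight $w$ into at most $2w+1$ parts of weight at most $1$. Make these parts the leaves of a balanced binary tree rooted at the cell, which adds at most $4w$ nodes. Delete all nodes with no edge below them. Item 1 holds by construction, and the depth bound holds because $w\le2\kappa$.

The edges at $v$ lie in one row and one column of the grid. These meet at most $2(g+g/2+\dots+1)\le16\kappa$ quadtree nodes. Every edge in that row or column has an endpoint in the group of $v$, so their total weight is at most $2\kappa$. Hence at most $8\kappa$ added nodes touch $v$, which proves item 2. ∎

**Definition 3 (Recursive Averaging Estimator).** A *labeling* $z$ assigns an element of $[15]$ to each node of $\mathcal T$. Let $z_e$ be the sequence of labels on the path from the root to the leaf containing $e$. For every $e$ and every possible value of $z_e$, draw an independent `CountSketch` $\mathbf S_{e,z_e}\in\mathbb R^{m_e\times n_e}$. Put
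$$\mathbf T_v^z=\Big(\bigotimes_{e\ni v}\mathbf S_{e,z_e}\Big)\mathbf T_v .$$
For every $v$, draw a further independent `CountSketch` $\boldsymbol\Pi_v$ with $b=\lceil2q\beta\rceil$ rows. The sketch of $\mathbf T_v$ consists of the vectors $\boldsymbol\Pi_v\mathbf T_v^z$, one for each labeling of the nodes that touch $v$. The estimator is
$$
\widehat Z_1(\mathbf T)=\operatorname{avg}_z\,Z\big((\boldsymbol\Pi_v^\top\boldsymbol\Pi_v\mathbf T_v^z)_{v\in[q]}\big).
$$

Each vertex stores only $2^{O(\kappa)}$ vectors, although the decoder averages over all labelings of the tree.

**Theorem 4 (Unbiasedness, Variance and Size).** *Let $0<\varepsilon\le1$, and let $\widehat Z$ be the mean of $\lceil6/\varepsilon^2\rceil$ independent copies of $\widehat Z_1$. Over either field, $\widehat Z$ is a multilinear estimator with*
$$\mathbb E[\widehat Z(\mathbf T)]=Z(\mathbf T),\qquad\operatorname{Var}(\widehat Z(\mathbf T))\le\varepsilon^2\nu(\mathbf T)^2 .$$
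*Its size is at most $2^{O(\kappa)}\rho^{\kappa+1}/\varepsilon^2\le2^{O(\sqrt t)}/\varepsilon^2$.*

We first show that the edge sketches keep the product of norms bounded on average.

**Lemma 5 (Second Moment after the Edge Sketches).** $\ \mathbb E\big(\operatorname{avg}_z\nu(\mathbf T^z)\big)^2\le2\nu(\mathbf T)^2$.

*Proof.* We compare two labelings one edge at a time, and then average over the labelings by induction on the tree.

Fix $z,z'$. Apply the edge sketches to two copies of $\mathbf T$, one edge at a time, conditioning on the earlier edges. Sketching $e$ changes four norms, two in each copy. There are two cases.

- If $z_e\ne z'_e$, the two matrices are independent. By Cauchy–Schwarz and Lemma 1, the product of the four norms does not increase in expectation.
- If $z_e=z'_e$, Hölder's inequality and Lemma 1 show that its expectation grows by a factor of at most $1+2/m_e$.

Therefore
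$$
\mathbb E\big[\nu(\mathbf T^z)\nu(\mathbf T^{z'})\big]\le\nu(\mathbf T)^2\prod_{e:\,z_e=z'_e}(1+2/m_e). \tag{2}
$$

Now let $z,z'$ be independent and uniform. For a node $x$, let $A_x$ be the set of edges $e$ below $x$ for which $z$ and $z'$ agree along the whole path from $x$ to the leaf of $e$. We claim that
$$V_x:=\mathbb E\prod_{e\in A_x}(1+2/m_e)\le2.$$
With probability $14/15$ the labels at $x$ differ, and the product is $1$. Suppose that they agree. At a leaf, the product is at most $\exp(2)<16$. At an internal node, its conditional expectation is the product of the values $V_y$ of the children, which is at most $2^4$ by induction. Thus $V_x\le14/15+16/15=2$. Averaging (2) and taking $x$ to be the root completes the proof. ∎

**Lemma 6 (Second Moment after the Vertex Sketches).** *Let $\mathbf X$ be a fixed network on $G$ with edge dimensions $m_e$, and let $Y=Z((\boldsymbol\Pi_v^\top\boldsymbol\Pi_v\mathbf X_v)_v)$. Then $\mathbb EY=Z(\mathbf X)$ and $\mathbb E|Y|^2\le3\nu(\mathbf X)^2$.*

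*Proof.* The tensors $\mathbf N_v=(\boldsymbol\Pi_v^\top\boldsymbol\Pi_v-\mathbf I)\mathbf X_v$ are independent and have mean zero. By (1),
$$\mathbb E[\mathbf N_v\mathbf N_v^*]\preceq(2/b)\|\mathbf X_v\|^2\,\mathbf I.$$
Expand $Y=\sum_{U\subseteq[q]}Y_U$, where $Y_U$ uses $\mathbf N_v$ for $v\in U$ and $\mathbf X_v$ elsewhere. These terms are orthogonal in $L^2$. We have $Y_\emptyset=Z(\mathbf X)$, and the other terms have mean zero.

Write $Y_U=\mathbf w_U^\top\bigotimes_{v\in U}\mathbf N_v$. The tensor $\mathbf w_U$ is the Kronecker product of the contraction of the vertices outside $U$ with one identity matrix for each edge inside $U$. Hence
$$\|\mathbf w_U\|^2\le\prod_{e\subseteq U}m_e\prod_{v\notin U}\|\mathbf X_v\|^2.$$
Independence and item 3 of Lemma 3 give $\mathbb E|Y_U|^2\le(2\beta/b)^{|U|}\nu(\mathbf X)^2$. The sum over $U$ is at most $(1+1/q)^q\nu(\mathbf X)^2\le 3\nu(\mathbf X)^2$. ∎

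### 4.1 Proof of Theorem 4 via Composition

*Proof.* **Expectation.** For fixed $z$, the value $Z(\mathbf T^z)$ is that of the original network with $\mathbf S_{e,z_e}^\top\mathbf S_{e,z_e}$ inserted on every edge. These matrices are independent and have mean $\mathbf I$. Together with Lemma 6, this gives $\mathbb E\widehat Z_1(\mathbf T)=Z(\mathbf T)$.

**Variance.** Condition on the edge sketches. By Minkowski's inequality and Lemma 6, the conditional $L^2$ norm of $\widehat Z_1$ is at most $\sqrt3\operatorname{avg}_z\nu(\mathbf T^z)$. Lemma 5 then gives $\mathbb E|\widehat Z_1|^2\le6\nu(\mathbf T)^2$. Averaging the copies gives the stated variance.

**Size.** The mean of the copies is multilinear in the concatenated sketches. Their length is at most $\lceil6/\varepsilon^2\rceil15^{24\kappa}b$. Since $q\le2t=\rho\kappa^2/2$, this is at most $2^{O(\kappa)}\rho^{\kappa+1}/\varepsilon^2$. Finally, $\kappa\le\sqrt{2t}$, $\rho\le4t$ and $\rho^\kappa=(2\sqrt t/\kappa)^{2\kappa}\le\exp(4\sqrt t)$. ∎

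**Lemma 7 (Randomness Complexity).** *With $n=\max_en_e$, one copy of $\widehat Z_1$ has a seed of $t\,(2\kappa)^{O(1)}\log(2nt)$ bits.*

*Proof.* By the depth bound, each edge has $(2\kappa)^{O(1)}$ sketches. Each has a seed of $O(\log(2nt))$ bits. The seed of $\boldsymbol\Pi_v$ has $O((\deg(v)+\kappa)\log2t)$ bits. Summing over edges and vertices gives the bound. ∎

By Chebyshev's inequality, the median of $O(\log(1/\delta))$ runs has error $O(\varepsilon\nu(\mathbf T))$ with probability at least $1-\delta$. For complex inputs, take the medians of the real and imaginary parts separately.

## 5 Lower Bound for All Multilinear Estimators

Theorem 8 shows that the dependence on degeneracy is necessary. Lemma 9 builds a test operator from the partial traces of a single sketch. Lemma 10 combines these operators across a bipartite network, and Section 5.1 chooses the parameters. Section 5.2 treats smooth decoders and high-probability guarantees. Throughout, $n_0=10^{16}$.

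**Theorem 8 (Lower Bounds on Variance and Size).** *There is an absolute constant $c>0$ with the following properties.*

*(i) Let $G$ have degeneracy $\kappa\ge1/c$. There are edge dimensions, all at most $n_0$, for which the following holds over either field. Every multilinear estimator of size $s\le2^{c\kappa}$ whose bias is at most $\nu(\mathbf T)/2$ on all inputs satisfies*
$$\sup_{\nu(\mathbf T)=1}\mathbb E|\widehat Z(\mathbf T)|^2>2^{c\kappa^2}.$$
*In particular, no multilinear estimator of this size is $\frac12$-accurate.*

*(ii) For $d\ge\kappa\ge1$, the graph $K_{\kappa,d}$, for which $\rho=4d/\kappa$, satisfies*
$$s_{\mathbb C}(K_{\kappa,d})\ge c\,\rho^{c\kappa},\qquad s_{\mathbb R}(K_{\kappa,d})\ge c\,\min\{\rho,2\kappa\}^{c\kappa}.$$

A graph with $t$ edges can contain a clique on $\Theta(\sqrt t)$ vertices. Theorems 4 and 8 therefore give
$$\max_{G:\,|E|=t}s_{\mathbb F}(G)=2^{\Theta(\sqrt t)} .$$

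For $\mathbf y\in(\mathbb C^n)^{\otimes d}$ and $R\subseteq[d]$, reshape $\mathbf y$ as a matrix whose rows are indexed by the factors in $R$. Let $\|\mathbf y\|_R$ be its largest singular value. Thus $\|\mathbf y\|_R\le\|\mathbf y\|$, and $\|\mathbf y\|_R^2$ is the largest eigenvalue of $\operatorname{tr}_{[d]\setminus R}(\mathbf y\mathbf y^*)$.

**Lemma 9 (Test Operator for One Sketch).** *Let $\mathbf P$ be an orthogonal projection of rank at most $s$ on $(\mathbb C^n)^{\otimes d}$, and let $\Lambda\ge1$. There is an operator $0\preceq\mathbf X\preceq\mathbf I$ such that:*

*(a) $\operatorname{cost}(\mathbf X)^2\le s/\Lambda$;*

*(b) for every unit vector $\mathbf a$ in the range of $\mathbf P$ and every integer $1\le u\le d/(n^2(n+1))$, a uniformly random $u$-element set $R\subseteq[d]$ satisfies*
$$\mathbb E_R\|(\mathbf I-\mathbf X)\mathbf a\|_R\le2\sqrt\Lambda\,\big(5n^{-1/4}\big)^u .$$

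The proof is in Appendix A.

Consider a bipartite graph with $h$ left vertices, each of degree $d$, and $\ell$ right vertices, of average degree $k=hd/\ell$. Give every edge dimension $n$, and let $N=n^{hd}$. Write $\mathbf a$ and $\mathbf b$ for the Kronecker products of the left and right tensors, with the factors in a common edge order. Then $Z=\mathbf b^\top\mathbf a$.

Each outcome of a multilinear estimator has the form $\widehat Z=\mathbf b^\top\mathbf W\mathbf a$ for an $N\times N$ matrix $\mathbf W$. For a left vertex $i$, let $\mathbf P_i$ be the orthogonal projection onto $(\ker\mathbf L_i)^\perp$. For a right vertex $j$, let $\mathbf Q_j$ be the transpose of the corresponding projection. These are orthogonal projections of rank at most $s$, and
$$
\mathbf W=\mathbf Q\mathbf W\mathbf P,\qquad\mathbf P=\bigotimes_{i=1}^h\mathbf P_i,\qquad\mathbf Q=\bigotimes_{j=1}^\ell\mathbf Q_j. \tag{3}
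$$
An unbiased estimator has $\mathbb E\operatorname{tr}\mathbf W=N$. The next lemma shows that, for small $s$, such a trace forces one of two norms of $\mathbf W$ to be large.

**Lemma 10 (Trace Bound).** *Let $n\ge n_0$, and let $r\ge4$ be a real number with $d\ge6n^3r$. Every matrix of the form (3) satisfies*
$$
\frac{|\operatorname{tr}\mathbf W|}N\le\lambda^h\max\Big\{\|\mathbf W\|_{\rm prod},\frac{\|\mathbf W\|_F}N\Big\},\qquad\lambda:=4\,s^{1+r/k}\,n^{-r/32}.
$$

*Proof.* We split the identity at every left vertex using its test operator. Terms with many test operators are bounded by Lemma 2. The remaining terms are bounded using the ranks of the $\mathbf Q_j$.

Put $\Lambda=n^{r/8}$ and $\omega=s/\Lambda$. If $\omega>1$, then $\lambda\ge1$ and the claim follows from Lemma 2 with $\mathbf X=\mathbf I$. So assume that $\omega\le1$ and $\mathbf W\neq0$. Let $\mathbf X_i$ be given by Lemma 9 for $\mathbf P_i$. Then
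$$
\mathbf I=\sum_{J\subseteq[h]}\mathbf M_J,\qquad\mathbf M_J=\bigotimes_{i\in J}\mathbf X_i\otimes\bigotimes_{i\notin J}(\mathbf I-\mathbf X_i).
$$

**Case $|J|\ge h/2$.** We have $\operatorname{cost}(\mathbf X_i)\le\sqrt\omega$ and $\operatorname{cost}(\mathbf I-\mathbf X_i)\le2$. By Lemma 2,
$$
|\operatorname{tr}(\mathbf W\mathbf M_J)|/N\le2^h\omega^{h/4}\|\mathbf W\|_{\rm prod}. \tag{4}
$$

**Case $|J|<h/2$.** By (3) and Cauchy–Schwarz,
$$|\operatorname{tr}(\mathbf W\mathbf M_J)|\le\|\mathbf W\|_F\,\|\mathbf Q\mathbf M_J\mathbf P\|_F.$$
Fix a set $R$ of right vertices, and let $R_i$ be the set of edges from $i$ to $R$. Choose an orthonormal basis $\{\mathbf a_{i,\alpha}\}_\alpha$ of the range of $\mathbf P_i$, and put
$$y_i(R)=\max_\alpha\|(\mathbf I-\mathbf X_i)\mathbf a_{i,\alpha}\|_{R_i}\le1 .$$

Let $\mathbf v=\bigotimes_i\mathbf v_i$ be any Kronecker product over the left vertices. The partial trace of $\mathbf v\mathbf v^*$ onto the edges incident to $R$ has largest eigenvalue $\prod_i\|\mathbf v_i\|_{R_i}^2$. Moreover, $\mathbf Q\preceq(\bigotimes_{j\in R}\mathbf Q_j)\otimes\mathbf I$, and the first factor has rank at most $s^{|R|}$. Hence
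$$\|\mathbf Q\mathbf v\|^2\le s^{|R|}\prod_i\|\mathbf v_i\|_{R_i}^2 .$$
Apply this to the at most $s^h$ vectors $\mathbf M_J\bigotimes_i\mathbf a_{i,\alpha_i}$, and bound the factors with $i\in J$ by $1$. For every $R$ we obtain
$$
\|\mathbf Q\mathbf M_J\mathbf P\|_F\le s^{(h+|R|)/2}\prod_{i\notin J}y_i(R). \tag{5}
$$

Now include each right vertex in $R$ independently with probability $2r/d$, so that $\mathbb E|R|=2rh/k$. The size $u=|R_i|$ has mean $2r$ and variance at most $2r$. By Chebyshev's inequality, $r\le u\le3r$ with probability at least $1/2$. Given such a $u$, the set $R_i$ is uniform and $u\le d/(2n^3)$. Lemma 9(b), summed over $\alpha$, gives
$$\mathbb E[y_i(R)\mid u]\le2s\,n^{r/16}(5n^{-1/4})^r\le s\,n^{-r/8}=\omega,$$
where we used $2\cdot5^r\le10^r\le n^{r/16}$. By Jensen's inequality and $y_i\le1$, it follows that $\mathbb E\ln y_i(R)\le\frac12\ln\omega$. Taking the geometric mean of (5) over $R$ yields
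$$
|\operatorname{tr}(\mathbf W\mathbf M_J)|\le s^{h(1/2+r/k)}\,\omega^{h/4}\,\|\mathbf W\|_F. \tag{6}
$$

Sum (4) and (6) over the $2^h$ sets $J$, and substitute $\omega^{1/4}=s^{1/4}n^{-r/32}$. This gives the lemma. ∎

### 5.1 Proof of Theorem 8

*Proof.* We first turn Lemma 10 into a bound on the second moment. Suppose that the bias is at most $\nu/2$ and that $\mathbb E|\widehat Z|^2\le K\nu^2$ on all inputs. A $\frac12$-accurate estimator satisfies both conditions with $K=9/4$.

Every entry of $\mathbf W$ is the output on an input of standard basis tensors. Such an input has $\nu=1$, and it has $Z=1$ when the entry is diagonal. Therefore
$$\mathbb E|\operatorname{tr}\mathbf W|/N\ge1/2,\qquad\mathbb E\|\mathbf W\|_F^2/N^2\le K.$$
If $\mathbf a$ is a Kronecker product of unit vectors on the edges, then $\mathbf a^*\mathbf W\mathbf a$ is the output on a complex input with $\nu=1$. Over $\mathbb C$ this gives $\mathbb E\|\mathbf W\|_{\rm prod}^2\le K$.

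Over $\mathbb R$, split each of the $h+\ell$ tensors into its real and imaginary parts, whose norms sum to at most $\sqrt2$. Minkowski's inequality then gives $\mathbb E\|\mathbf W\|_{\rm prod}^2\le2^{h+\ell}K$.

Let $\chi=1$ over $\mathbb C$ and $\chi=2^{h+\ell}$ over $\mathbb R$. Taking expectations in Lemma 10 gives $1/2\le\lambda^h\sqrt{2\chi K}$, that is,
$$
K\ge\frac{\lambda^{-2h}}{8\chi}. \tag{7}
$$

**Part (i).** Take a subgraph of minimum degree $\kappa$ and a maximum cut in it. Every vertex has at least $d=\lceil\kappa/2\rceil$ edges in the cut. Use the larger side as the left side, keep exactly $d$ cut edges at each left vertex, and discard isolated vertices. Then $h\ge\ell\ge d$, so $k\ge d$ and $\chi\le4^h$.

Set $n=n_0$ and $r=d/(6n_0^3)$. Since $r\le k$ and $n_0^{1/32}>2$, we have $\lambda\le4s^22^{-r}$. If $c$ is small enough, then $\kappa\ge1/c$ and $s\le2^{c\kappa}$ imply that $r\ge4$ and $\lambda\le2^{-r/2}/2$. By (7),
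$$K\ge2^{rh}/8\ge2^{\kappa^2/(24n_0^3)}/8>2^{c\kappa^2}>9/4 .$$

**Part (ii).** Here $h=k=\kappa$ and $\ell=d$. Choose
$$
\begin{aligned}
n&=\big\lfloor(d/(24\kappa))^{1/3}\big\rfloor, & r&=4\kappa &&\text{over }\mathbb C,\\
n&=\big\lfloor\min\{d/(24\kappa),\kappa/6\}^{1/3}\big\rfloor, & r&=d/(6n^3)&&\text{over }\mathbb R.
\end{aligned}
$$
If $n<n_0$, the base of the claimed bound is at most an absolute constant. After decreasing $c$, the claim then follows from part (i) for large $\kappa$, and from $s\ge1$ for small $\kappa$.

Assume that $n\ge n_0$. In both cases $r\ge4\kappa$ and $d\ge6n^3r$. Equation (7) with $K=9/4$ gives $\lambda\ge\chi^{-1/(2h)}/5$, or equivalently
$$
\Big(1+\frac r\kappa\Big)\ln s\ge\frac r{32}\ln n-\ln20-\frac{\ln\chi}{2h}.
$$
The two subtracted terms total at most $3r/4$. Over $\mathbb C$, this holds because $r\ge4$. Over $\mathbb R$, it holds because $(h+\ell)/h=1+d/\kappa\le1+r$ and $r\ge24n^3$.

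Since $\ln n\ge36$, the right side is at least $(r/96)\ln n$. The left side is at most $(5r/(4\kappa))\ln s$. Thus $s\ge n^{\kappa/120}$, which gives both bounds. ∎

### 5.2 Smooth Decoders and High-Probability Guarantees

**Corollary 11 (Smooth Decoders).** *The size bounds of Theorem 8 for $\frac12$-accurate estimators remain valid if each outcome of $\Phi$ is only assumed to be $q$ times continuously differentiable near the origin, as a function of real coordinates.*

*Proof.* We replace the decoder by a multilinear one with the same accuracy. Let $\sigma$ range over $\{\pm1\}^q$ when $\mathbb F=\mathbb R$, and over $\{\pm1,\pm\mathrm i\}^q$ when $\mathbb F=\mathbb C$. For $\eta>0$, put
$$
\widehat Z_\eta(\mathbf T)=\eta^{-q}\operatorname{avg}_\sigma\Big[\prod_v\overline{\sigma_v}\cdot\widehat Z\big((\eta\sigma_v\mathbf T_v)_v\big)\Big].
$$
By homogeneity of $Z$ and $\nu$ and by Minkowski's inequality, $\widehat Z_\eta$ is $\frac12$-accurate.

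In the Taylor expansion of $\Phi$ to order $q$, the average keeps exactly the terms that are $\mathbb F$-linear in every sketch. As $\eta\to0$, the output therefore converges pointwise to that of a multilinear estimator with the same maps $\mathbf L_v$. Fatou's lemma shows that this estimator is $\frac12$-accurate. ∎

**Corollary 12 (No Johnson–Lindenstrauss Lemma).** *Take $G$ and its edge dimensions as in Theorem 8(i), and let $\delta=n_0^{-4t}/60$. Suppose that a multilinear estimator satisfies*
$$\Pr\big[|\widehat Z(\mathbf T)-Z(\mathbf T)|>\nu(\mathbf T)/4\big]\le\delta\quad\text{for every }\mathbf T.$$
*Then its size exceeds $2^{c\kappa}$. In particular, size $\mathrm{poly}(t,1/\varepsilon,\log(1/\delta))$ is impossible on complete graphs.*

*Proof.* Let $N=\prod_en_e\le n_0^t$. There are $N^2$ inputs consisting of standard basis tensors. Replace $\Phi$ by zero whenever the output on one of them exceeds $5/4$ in absolute value. This event does not depend on the input and has probability at most $N^2\delta$.

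By Cauchy–Schwarz, the modified estimator always satisfies $|\widehat Z|\le\frac54N\nu$. Its mean squared error is therefore at most
$$\Big(\tfrac1{16}+(N^2+1)\,\delta\,\big(\tfrac54N+1\big)^2\Big)\nu^2\le\nu^2/4 .$$
Theorem 8(i) now applies. ∎

## 6 Conclusion

We have determined the worst-case size of multilinear sketches for tensor networks with $t$ edges, up to the constant in the exponent. Averaging along a tree of edges reduces the factor $3^t$ to $2^{O(\sqrt t)}$ while preserving unbiasedness. No multilinear or smooth decoder achieves $2^{o(\sqrt t)}$. The obstruction is a dense subgraph: networks of bounded degeneracy have unbiased estimators of polynomial size, however many cycles they contain.

Three questions remain. For an individual graph, our bounds on $\log s_{\mathbb F}(G)$ differ by a factor $O(\log\rho)$. For real tensors, we have not proved the bound $\rho^{\Omega(\kappa)}$ when $\kappa=t^{o(1)}$. Finally, our lower bounds require either a second-moment guarantee or an exponentially small failure probability, and we do not know whether they hold for multilinear estimators that succeed only with probability $2/3$.

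## Appendix A: Analysis of the Test Operator

*Proof of Lemma 9.* We project onto the large eigenvalues of a random partial trace of $\mathbf P$. Each such projection has small normalized rank and acts on a sparse set of factors, which gives (a). What it leaves behind has small norm across every set $R$ that lies mostly within those factors. A second-moment argument transfers this bound to an independent set $R$, which gives (b).

**Construction.** Let $\gamma=1/(n+1)$, and let $D\subseteq[d]$ contain each index independently with probability $\gamma$. Let $\mathbf H_D$ be the spectral projection of $\operatorname{tr}_{[d]\setminus D}\mathbf P$ for the eigenvalues above $\Lambda n^{-|D|}$, extended by the identity on the other factors. Put
$$\mathbf X=\mathbb E_D\,\mathbf H_D .$$
Then $0\preceq\mathbf X\preceq\mathbf I$.

**Proof of (a).** The partial trace has trace at most $s$, so at most $sn^{|D|}/\Lambda$ of its eigenvalues exceed the threshold. Thus $\|\mathbf H_D\|_2^2\le s/\Lambda$. The component $(\mathbf H_D)_F$ vanishes unless $F\subseteq D$. By Cauchy–Schwarz,
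$$\|\mathbf X_F\|_2^2\le\gamma^{|F|}\,\mathbb E_D\|(\mathbf H_D)_F\|_2^2 .$$
Multiplying by $(n+1)^{|F|}$ and summing gives $\operatorname{cost}(\mathbf X)^2\le\mathbb E_D\|\mathbf H_D\|_2^2\le s/\Lambda$.

**Proof of (b).** Put $\mathbf y_D=(\mathbf I-\mathbf H_D)\mathbf a$ and $\mathbf y=\mathbb E_D\mathbf y_D=(\mathbf I-\mathbf X)\mathbf a$. Then $\|\mathbf y_D\|\le1$. Since $\mathbf a\mathbf a^*\preceq\mathbf P$, the definition of $\mathbf H_D$ gives $\|\mathbf y_D\|_D^2\le\Lambda n^{-|D|}$.

Moving one index between the rows and the columns of a reshaped tensor increases its squared spectral norm by a factor of at most $n$. This is because the new matrix consists of $n$ blocks, each a submatrix of the old one. Passing from $D$ to $R$ takes $|R\triangle D|$ such moves, so
$$
\|\mathbf y_D\|_R^2\le\Lambda\,n^{|R\setminus D|-|R\cap D|}. \tag{8}
$$

For each $u$-element set $R$, choose a unit vector $\mathbf b_R$ that has rank one across $R$ and satisfies $\mathbf b_R^*\mathbf y=\|\mathbf y\|_R$. These vectors do not depend on $D$, and
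$$\mathbb E_R\|\mathbf y\|_R=\mathbb E_D\mathbb E_R\,[\mathbf b_R^*\mathbf y_D].$$

Define $\xi_j=\mathbb 1[j\in D]/\gamma$ and $\zeta_j=1-\xi_j$. Direct calculation gives
$$
\mathbb E\zeta_j=0,\qquad\mathbb E(\xi_j+|\zeta_j|)\le3,\qquad\mathbb E(\xi_j+|\zeta_j|)^2\le4/\gamma. \tag{9}
$$
Expand
$$1=\prod_{j\in R}(\xi_j+\zeta_j)=\sum_{F\subseteq R}\ \prod_{j\in F}\zeta_j\prod_{j\in R\setminus F}\xi_j=f_R+g_R,$$
where $f_R$ collects the terms with $|F|\le u/4$ and $g_R$ collects the others.

*The contribution of $f_R$.* If $f_R\ne0$, then $|R\setminus D|\le u/4$. In that case (8) gives $|\mathbf b_R^*\mathbf y_D|\le\|\mathbf y_D\|_R\le\sqrt\Lambda\,n^{-u/4}$. By (9), $\mathbb E_D|f_R|\le3^u$. Therefore
$$
\big|\mathbb E_D\mathbb E_R[f_R\,\mathbf b_R^*\mathbf y_D]\big|\le3^u\sqrt\Lambda\,n^{-u/4}. \tag{10}
$$

*The contribution of $g_R$.* Let $R'$ be an independent copy of $R$. By Cauchy–Schwarz,
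$$
\big|\mathbb E_D\mathbb E_R[g_R\,\mathbf b_R^*\mathbf y_D]\big|^2\le\mathbb E_D\big\|\mathbb E_R[g_R\mathbf b_R]\big\|^2\le\mathbb E_{R,R'}\big|\mathbb E_D[g_Rg_{R'}]\big|.
$$
Let $i=|R\cap R'|$. If $i\le u/4$, every term of $g_R$ contains a factor $\zeta_j$ with $j\notin R'$. That factor has mean zero and is independent of the rest of the product, so $\mathbb E_D[g_Rg_{R'}]=0$. For larger $i$, equation (9) gives
$$|\mathbb E_D[g_Rg_{R'}]|\le3^{2(u-i)}(4/\gamma)^i\le9^u\gamma^{-i}.$$
The intersection has size $i$ with probability at most $\binom ui(u/d)^i$, and $u/(\gamma d)\le n^{-2}$ by assumption. Consequently,
$$
\big|\mathbb E_D\mathbb E_R[g_R\,\mathbf b_R^*\mathbf y_D]\big|^2\le9^u\sum_{i>u/4}\binom ui n^{-2i}\le18^u\,n^{-u/2}. \tag{11}
$$

Adding (10) and the square root of (11) gives
$$\mathbb E_R\|\mathbf y\|_R\le\big(3^u\sqrt\Lambda+18^{u/2}\big)n^{-u/4}\le2\sqrt\Lambda\,(5n^{-1/4})^u. \qquad ∎$$
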